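# Quickest quantum change-point detection beyond independent copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A device that monitors a quantum source should react quickly to a change and seldom raise a false alarm. For independent copies, the smallest mean delay at mean false alarm time $\gamma$ is known to be asymptotic to $\log\gamma/D(\sigma\|\rho)$. We remove independence on both sides of the change. Before it, the source may be any member of a correlated family, such as the family of all separable sources. After it, the source may be any stationary state of a spin chain. We determine the optimal limiting distribution of the delay. For finitely correlated and thermal post-change sources we also determine the optimal mean delay, and attain it without knowing the source. In particular, the onset of entangled copies of $\sigma$ is detected with optimal delay $\log\gamma/E_R^\infty(\sigma)$, where $E_R^\infty$ is the regularized relative entropy of entanglement.

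---

Faults in machinery, intrusions in networks and outbreaks of disease all show up as changes in the statistics of a data stream. Sequential analysis asks how soon such a change can be noticed when false alarms must be rare. For independent samples the answer comes from Page's CUSUM rule [1] and Lorden's optimality theorem [2]. Since real data are usually correlated, much of the later classical theory treats dependent observations [3,4].

The first quantum change-point problems concerned locating a change in a finite string of states [5]. Fanizza, Hirche and Calsamiglia [6] solved the quickest detection problem for a stream that switches from copies of $\rho$ to copies of $\sigma$. Their QUSUM algorithm measures disjoint blocks and feeds the outcomes to CUSUM, and its delay $\log\gamma/D(\sigma\|\rho)$ is asymptotically optimal. This theorem has been extended to infinite dimension [7] and to unknown $\sigma$ [8]. The gap that [6] left for memoryless channels is closed by recent continuity theorems [9]. These works assume independent samples, and achievability for correlated states was posed as an open problem in [6].

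Correlations create a difficulty for block methods. Suppose a source emits bipartite systems, and before the change we know only that the whole stream is separable. A joint measurement on one block can then entangle the next block by swapping, so the usual false alarm analysis of CUSUM fails. One could decide from a single long block, but a change just after a block boundary then nearly doubles the delay. Overlapping blocks would avoid this loss, but their tests do not commute.

Here we solve the problem for correlated sources. We construct one sequence of measurements that performs the optimal tests on all overlapping windows, and we show that no detector does essentially better. We then evaluate these tests by proving a generalized Stein's lemma for arbitrary stationary sources.

We begin with the model and the statements, and then prove achievability and optimality in turn. Applications and open questions follow. The Stein's lemma and the treatment of unknown sources are in the Supplemental Material (SM).

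*Setting and results*:— All systems have a fixed finite dimension, and logarithms are natural. A *source* is a sequence $P=(P_n)$ of states of the first $n$ systems with $\operatorname{tr}_{n+1}P_{n+1}=P_n$. Its *shift* is obtained by discarding the first system. A source is *stationary* if it equals its shift, and *ergodic* if it is extreme among stationary sources.

The pre-change source is an unknown member of a family $\mathcal P$. Throughout we assume:

- **(A1)** $\mathcal P$ is convex, closed under shifts, and closed under convergence of all marginals.
- **(A2)** $P_1$ has full rank for some $P\in\mathcal P$.
- **(A3)** There is $c\ge1$ such that for all $P,P'\in\mathcal P$ and $\nu\geq0$, some $P''\in\mathcal P$ satisfies $P''_\nu=P_\nu$ and $P_\nu\otimes P'_k\le cP''_{\nu+k}$ for all $k$.

Condition (A3) holds with $c=1$ whenever $\mathcal P$ is closed under concatenation.

A *change at $\nu$* to a source $Q$ is any source whose first $\nu$ systems are in a state $P_\nu$ with $P\in\mathcal P$, and whose remaining systems are in the state $Q$. The two parts may be entangled. We call $P_\nu\otimes Q$ a *product change*.

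As in [6], at each step a detector applies an instrument with discrete outcomes to its memory and the new system, and decides whether to raise the alarm. Let $T\ge1$ be the alarm time and $X^\nu$ the outcomes up to time $\nu$. Define

$$\bar T_{\rm FA}=\inf_{P\in\mathcal P}\mathbb E_P[T],\qquad \bar\tau^\star=\sup\,\mathbb E[T-\nu\mid T>\nu,X^\nu=x^\nu],$$

$$F^\star(k)=\sup\,\Pr(T-\nu>k\mid T>\nu,X^\nu=x^\nu).$$

The suprema run over all $\nu$, all changes at $\nu$ to $Q$, and all conditioning events of positive probability. We also let $\bar\tau\le\bar\tau^\star$ be the supremum of $\mathbb E[T-\nu\mid T>\nu]$ over product changes only.

For a stationary source $\phi$ put

$$\mathcal D(\phi)=\lim_{n\to\infty}\frac1n\min_{P\in\mathcal P}D(\phi_n\|P_n),$$

where $D(\sigma\|\rho)=\operatorname{tr}\sigma(\log\sigma-\log\rho)$. The limit exists (SM, Sec. A). Every stationary $Q$ has a unique decomposition $Q=\int\phi\,d\mu(\phi)$ into ergodic sources. We regard $\mathcal D$ as a random variable under $\mu$, with $1/0=\infty$.

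A stationary $Q$ has *upper factorization* if $Q_{n+m}\le C\,Q_n\otimes Q_m$ for some $C$ and all $n,m$. Two large classes have this property [10, Lemma 4.2 and Proposition 4.4]:

- *Finitely correlated* sources, emitted by a channel that acts repeatedly on a stationary finite-dimensional memory.
- *Gibbs* sources, the infinite-volume thermal states of translation-invariant finite-range interactions.

The *level* of an operator $W\ge0$ on $n$ systems is $\operatorname{lev}(W)=\max_{P\in\mathcal P}\operatorname{tr}P_nW$.

**Theorem 1 (Achievability).** *For every stationary $Q$ there are detectors with $\bar T_{\rm FA}\ge\gamma$ such that, for all $x>0$,*

$$\limsup_{\gamma\to\infty}F^\star(x\log\gamma)\le\mu\{1/\mathcal D\ge x\}.\tag{1}$$

*If $Q$ has upper factorization, they also satisfy*

$$\limsup_{\gamma\to\infty}\frac{\bar\tau^\star}{\log\gamma}\le\int\frac{d\mu(\phi)}{\mathcal D(\phi)}.\tag{2}$$

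*One family of detectors, depending only on $\mathcal P$, achieves this for all finitely correlated and Gibbs sources $Q$. One family achieves it for all stationary $Q$ if, possibly after enlarging $c$,*

$$\operatorname{lev}(W\otimes W')\le c\operatorname{lev}(W)\operatorname{lev}(W')\quad\text{for all }W,W'\ge0.\tag{3}$$

**Theorem 2 (Optimality).** *For any detectors with $\bar T_{\rm FA}\ge\gamma$, there are $\nu$ and $P\in\mathcal P$, depending on $\gamma$, with the following property. For every stationary $Q$ and every $x>0$, under the change $P_\nu\otimes Q$,*

$$\liminf_{\gamma\to\infty}\Pr(T-\nu>x\log\gamma\mid T>\nu)\ge\mu\{1/\mathcal D>x\}.\tag{4}$$

*Consequently $\liminf\bar\tau/\log\gamma\ge\int d\mu/\mathcal D$.*

In units of $\log\gamma$, the optimal delay is therefore distributed as $1/\mathcal D(\phi)$, where $\phi$ is the ergodic component of the new source. The optimal delay of [6] is the case $\mathcal P=\{\rho^{\otimes\infty}\}$, $Q=\sigma^{\otimes\infty}$, after restriction to the support of $\rho$.

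Both theorems rest on a comparison with fixed-sample testing. A *test* is an operator $0\le\Pi\le\mathbb 1$. The smallest probability of missing $Q$ with $k$ systems at level $\alpha$ is

$$\epsilon_k(\alpha)=\min\{\operatorname{tr}Q_k(\mathbb 1-\Pi):\ \Pi\text{ a test},\ \operatorname{lev}(\Pi)\le\alpha\}.$$

**Theorem 3 (Finite false alarm time).** *Let $Q$ be any source, $\gamma\ge1$, and $L\ge2$ an integer.*

*(a) Some detector with $\bar T_{\rm FA}\ge\gamma$ satisfies, for all $1\le k\le L$,*

$$F^\star(k)\le\epsilon_k\!\left(\frac1{2\gamma L^3}\right)+\frac2L.$$

*(b) For every detector with $\bar T_{\rm FA}\ge\gamma$ there are $\nu$ and $P\in\mathcal P$, independent of $Q$, such that under $P_\nu\otimes Q$, for all $1\le k\le L$,*

$$\Pr(T-\nu>k\mid T>\nu)\ge\epsilon_k\!\left(\frac{ecL}{\gamma}\right).$$

**Theorem 4 (Stein's lemma for stationary sources).** *For every stationary $Q$ and $r>0$,*

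$$\mu\{\mathcal D<r\}\le\liminf_{k\to\infty}\epsilon_k(e^{-kr})\le\limsup_{k\to\infty}\epsilon_k(e^{-kr})\le\mu\{\mathcal D\le r\}.$$

By monotonicity in the level, the same bounds hold at levels $e^{-k(r+o(1))}$.

For independent copies and $c=1$, Theorem 4 is the generalized quantum Stein's lemma, proposed by Brandão and Plenio [11] and proved by Hayashi and Yamasaki [12] and by Lami [13]. For an ergodic source tested against a single product or Gibbs state, it is due to [14,15]. Our proof (SM, Secs. B and C) builds on the method of [12].

*Achievability*:— Following Lorden [2], we start a test at every candidate change point. To combine noncommuting tests we use a resolvent of their sum. Normalizing a sum of tests is familiar from channel coding [16], and combining tests on a fixed system is the quantum OR problem [17]. The resolvent has the further property of decreasing as tests are added, which lets us measure it online.

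**Lemma 5.** *Let $\gamma\geq1$, $L\ge2$, $\alpha=1/(2\gamma L^3)$ and $\Gamma=\lceil2\gamma\rceil$. For $1\le k\le L$, let $\Pi_k$ be a test on $k$ systems of level at most $\alpha$. There is a detector, depending only on $\gamma$ and these tests, with $T\le\Gamma$ and $\bar T_{\rm FA}\ge\gamma$, such that for every $Q$*

$$F^\star(k)\le\delta_k+2/L,\qquad\delta_k:=\operatorname{tr}Q_k(\mathbb 1-\Pi_k).\tag{5}$$

*If $Q$ has upper factorization with constant $C$, then for all $j\ge1$,*

$$F^\star(jk)\le2(8C^2\delta_k)^{j/2}+\frac8{Lj}.\tag{6}$$

**Proof.** Write $\Pi_k^{(s)}$ for $\Pi_k$ acting on systems $s+1,\dots,s+k$. On the first $t$ systems define

$$S_t=L\sum_{k=1}^L\sum_{s=0}^{t-k}\Pi_k^{(s)},\qquad G_t=(\mathbb 1+S_t)^{-1},\qquad G_0=1.$$

Since $S_t\ge S_{t-1}\otimes\mathbb 1$ and inversion reverses the operator order, $G_t\le G_{t-1}\otimes\mathbb 1$. Hence

$$V_t=G_t^{1/2}\,(G_{t-1}^{-1/2}\otimes\mathbb 1)$$

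satisfies $V_t^\dagger V_t\le\mathbb 1$.

At time $t<\Gamma$ the detector applies to the first $t$ systems the instrument with Kraus operators $V_t$ (continue) and $(\mathbb 1-V_t^\dagger V_t)^{1/2}$ (alarm). At time $\Gamma$ it raises the alarm in any case. Only one record is compatible with $T>\nu$, so conditioning on $X^\nu$ adds nothing.

The product $V_t\cdots V_1$ telescopes to $G_t^{1/2}$. On any source $R$ we therefore have

$$\Pr(T>t)=\operatorname{tr}R_tG_t\qquad(t<\Gamma).$$

Now $G_t\ge\mathbb 1-S_t$, and $\mathcal P$ is closed under shifts. So for $P\in\mathcal P$ and $t<\Gamma$,

$$\Pr\nolimits_P(T>t)\ge1-tL^2\alpha\ge1-1/L.\tag{7}$$

Summing over $0\le t<\Gamma$ gives $\bar T_{\rm FA}\ge\Gamma/2\ge\gamma$.

Consider a change at $\nu$. We may assume $\nu+k<\Gamma$, since otherwise $T>\nu+k$ is impossible. Keep one term of $S_{\nu+k}$ and use

$$(1+Ly)^{-1}\le1-y+1/L\qquad(0\le y\le1).\tag{8}$$

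This gives $G_{\nu+k}\le\mathbb 1-\Pi_k^{(\nu)}+\mathbb 1/L$. The right side acts only on post-change systems, so $\Pr(T>\nu+k)\le\delta_k+1/L$. By (7), the conditional probability $p=\Pr(T>\nu+k\mid T>\nu)$ obeys $p(1-1/L)\le\delta_k+1/L$. Since $p\le1$, this proves (5).

For (6), again assume $\nu+jk<\Gamma$ and keep $j$ disjoint windows:

$$G_{\nu+jk}\le\Big(\mathbb 1+L\sum_{i=0}^{j-1}\Pi_k^{(\nu+ik)}\Big)^{-1}.$$

These $j$ tests commute. Let $Y_i\in[0,1]$ be the outcomes of their joint spectral measurement. Under $Q_k^{\otimes j}$ the $Y_i$ are independent, and $\Pr(Y_i<1/2)\le2\delta_k$. Since $Q_{jk}\le C^jQ_k^{\otimes j}$, the probability under $Q$ that at least half of them are below $1/2$ is at most $C^j2^j(2\delta_k)^{j/2}$. Outside this event, $(1+L\sum_iY_i)^{-1}\le4/(Lj)$. Dividing by $\Pr(T>\nu)\ge1/2$ proves (6). ∎

Choosing optimal tests in Lemma 5 proves Theorem 3(a).

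To prove Theorem 1, put $h=\log\gamma$, $L=\lceil h^2\rceil$ and $q(x)=\mu\{1/\mathcal D\ge x\}$. For $k=\lfloor xh\rfloor$ we have $\alpha=e^{-k(1/x+o(1))}$. By Theorem 4, the optimal tests satisfy

$$\limsup_{\gamma\to\infty}\delta_{\lfloor xh\rfloor}\le q(x)\qquad\text{for all }x>0.\tag{9}$$

Together with (5), this proves (1).

For (2) we may assume that $\int d\mu/\mathcal D=\int_0^\infty q(x)\,dx$ is finite, so that $xq(x)\to0$ as $x\to\infty$. Fix $x_0$ with $8C^2q(x_0)<1/4$, and let $n=\lfloor x_0h\rfloor$. Since $F^\star$ is nonincreasing and vanishes from $\Gamma$ onward,

$$\bar\tau^\star\le\sum_{k=0}^{2n-1}F^\star(k)+n\sum_{j=2}^{\Gamma}F^\star(jn).$$

The first sum, divided by $h$, is at most $\int_0^{2x_0}F^\star(xh)\,dx$. By (1) and the reverse Fatou lemma, this has upper limit at most $\int_0^\infty q$. By (6) and (9), for large $\gamma$ the second term is at most

$$n\left(32C^2\delta_n+\frac{8\log\Gamma}L\right).$$

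Hence

$$\limsup_{\gamma\to\infty}\frac{\bar\tau^\star}h\le\int\frac{d\mu}{\mathcal D}+32C^2x_0q(x_0).$$

Letting $x_0\to\infty$ proves (2).

Apart from their level, we used only property (9) of the tests. Section D of the SM constructs tests that satisfy (9) for all the sources named in Theorem 1 at once, which completes its proof.

*Optimality*:— As in the classical converses [2,3], we look for a time after which an early false alarm is unlikely. Here the same time must work for every continuation in $\mathcal P$. We find it by maximizing a discounted false alarm probability.

Given $P$ and $\nu$ with $\Pr_P(T>\nu)>0$, define the *restarted detector* as follows. Prepare the memory and record that the detector would have after $\nu$ systems from $P$, conditioned on $T>\nu$, and continue on a fresh source. On a source $R$, its alarm time $T'$ has the law of $T-\nu$ given $T>\nu$ under $P_\nu\otimes R$.

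**Lemma 6.** *Let $\bar T_{\rm FA}\ge\gamma$ and $0<z<1$, and set $z^\infty=0$. There are $P\in\mathcal P$ and $\nu$ such that the restarted detector satisfies*

$$\mathbb E_{P'}[z^{T'}]\le c\,\theta\quad\text{for all }P'\in\mathcal P,\qquad\theta=\frac z{z+(1-z)\gamma}.$$

**Proof.** The event $T=t$ has probability $\operatorname{tr}P_tM_t$ for an operator $M_t\ge0$. So $\mathbb E_P[z^T]$ is a uniform limit of continuous functions of $P$. Since $\mathcal P$ is compact, we can choose $P$ to maximize it. Put

$$s_\nu=\Pr\nolimits_P(T>\nu),\qquad u_\nu=\mathbb E_P[z^{T-\nu};\,T>\nu].$$

We claim that $u_\nu\le\theta s_\nu$ for some $\nu$ with $s_\nu>0$. Otherwise $u_\nu\ge\theta s_\nu$ for all $\nu$, and $u_0>\theta$. Since $\sum_\nu s_\nu\ge\gamma$, we would get the contradiction

$$\theta\gamma\le\sum_{\nu\ge0}u_\nu=\mathbb E_P\Big[\sum_{i=1}^Tz^i;\,T<\infty\Big]\le\frac{z(1-u_0)}{1-z}<\frac{z(1-\theta)}{1-z}=\theta\gamma.$$

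Fix such a $\nu$. Given $P'$, take $P''$ from (A3). The sources $P''$ and $P$ give the same probabilities to alarms up to time $\nu$. Maximality of $P$ therefore implies $\mathbb E_{P''}[z^{T-\nu};T>\nu]\le u_\nu$. Hence

$$s_\nu\,\mathbb E_{P'}[z^{T'}]=\sum_{k\ge1}z^k\operatorname{tr}\big[(P_\nu\otimes P'_k)M_{\nu+k}\big]\le c\,u_\nu\le c\,\theta s_\nu.\qquad∎$$

Take $z=L/(L+1)$, so that $\theta\le L/\gamma$ and $z^{-L}\le e$. For each $k\le L$, the event $T'\le k$ defines a test on $k$ systems. By Markov's inequality its level is at most $ecL/\gamma$. Its miss probability is $\Pr_Q(T'>k)$, which proves Theorem 3(b).

Now take $L=\lceil h^2\rceil$ and $k=\lfloor xh\rfloor$. The level is $e^{-k(1/x+o(1))}$, so Theorem 4 gives (4). Integrating (4) over $x$ with Fatou's lemma gives the bound on $\bar\tau$. This proves Theorem 2.

Lemma 6 also turns the asymptotic converse of [6] into an inequality with no error term.

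**Proposition 7.** *For a change from independent copies of $\rho$ to independent copies of $\sigma$, every detector with $\bar\tau<\gamma\le\bar T_{\rm FA}$ satisfies*

$$d\big(1/\bar\tau\,\big\|\,1/\gamma\big)\le D(\sigma\|\rho),$$

*where $d$ is the binary relative entropy.*

The proof is in Sec. E of the SM. For each pair $(\bar\tau,\gamma)$, equality holds when a click probability changes from $1/\gamma$ to $1/\bar\tau$ and the detector stops at the first click.

*Change point with entangled and thermal sources*:— Let each system be bipartite, and let $\mathcal P$ consist of all sources for which every $P_n$ is separable between the two parties. Conditions (A1)–(A3) hold with $c=1$, and $\mathcal D(\sigma^{\otimes\infty})$ is by definition $E_R^\infty(\sigma)$. The optimal delay for detecting the onset of entangled copies of $\sigma$ is therefore

$$\bar\tau^\star\sim\frac{\log\gamma}{E_R^\infty(\sigma)}.$$

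It is attained without knowledge of $\sigma$, and the false alarm guarantee holds for every separable stream, however correlated. The same argument applies with positive partial transpose states or mixtures of stabilizer states in place of separable states.

Next let $\mathcal P=\{P\}$, where $P$ is a Gibbs source at inverse temperature $\beta$. Such a source satisfies $c^{-1}P_n\otimes P_m\le P_{n+m}\le cP_n\otimes P_m$. Its marginals are also within a constant factor, in operator order, of the finite-volume Gibbs states [10, Lemmas 2.1 and 4.2]. Thus (A1)–(A3) and (3) hold, and $\mathcal D(\phi)$ is $\beta$ times the excess free energy per site of $\phi$. One family of detectors attains the optimal delay distribution for every stationary departure from equilibrium. This includes $P=\rho^{\otimes\infty}$.

For nonergodic sources the relative entropy rate can give the wrong answer. Against $\rho^{\otimes\infty}$, a finite mixture $Q=\sum_ip_i\sigma_i^{\otimes\infty}$ has rate $\sum_ip_iD(\sigma_i\|\rho)$, but its optimal delay is

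$$\bar\tau^\star\sim\log\gamma\,\sum_i\frac{p_i}{D(\sigma_i\|\rho)}.$$

Finally, (2) does need a hypothesis beyond ergodicity. Take a stationary renewal process whose intervals exceed length $k$ with probability of order $k^{-3/2}$. On each interval, emit copies of $\rho$ or of $\sigma\ne\rho$ according to a fair coin. This source is ergodic and has $\mathcal D\ge D(Q_1\|\rho)>0$ against $\rho^{\otimes\infty}$. However, $Q_k\ge ak^{-1/2}\rho^{\otimes k}$ for some $a>0$, so $\epsilon_k(1/2)\ge ak^{-1/2}/2$. Theorem 3(b) with $L=\lfloor\gamma/(2e)\rfloor$ then gives $\bar\tau=\Omega(\sqrt\gamma)$ for every detector.

*Conclusions*:— Under (A1)–(A3), the optimal delay is governed by the relative entropy rates of the ergodic components of the post-change source. This holds in distribution for all stationary sources, and in mean for those with upper factorization. Our detector stores all received systems, and we make no claim that it can be implemented efficiently. We do not know whether one family of detectors can serve all stationary sources when (3) fails. Extending the construction to channels is also open, since overlapping windows may require incompatible probes.

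## SUPPLEMENTAL MATERIAL

### A. Known tools and existence of the rate

We use four published results. Here $S$ is the von Neumann entropy and $s(\phi)=\lim S(\phi_n)/n$.

**(F1) Entropy and ergodic decomposition** [18]. For a stationary $Q=\int\phi\,d\mu$, we have $s(Q)=\int s(\phi)\,d\mu$.

**(F2) Quantum Shannon–McMillan theorem** [19]. For ergodic $\phi$ and $\eta>0$, there are projectors $B_n$ with $\operatorname{tr}\phi_nB_n\to1$ and $B_n\phi_nB_n\le e^{-n(s(\phi)-\eta)}\mathbb 1$.

**(F3) Block decomposition** [18,19]. For each $m$, an ergodic $\phi$ is the average of $m$ successive shifts of one source that is invariant and ergodic under the $m$-fold shift. We call these shifts the *$m$-components* of $\phi$. In each component, the empirical average of a local observable along the $m$-fold shift has variance tending to zero.

**(F4) Frenkel's formula** [20]. Put $E_t(\sigma\|\rho)=\operatorname{tr}(\sigma-t\rho)_+=\max_\Pi\operatorname{tr}\Pi(\sigma-t\rho)$, where the maximum is over tests. Then

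$$D(\sigma\|\rho)=\int_1^\infty\Big(\frac{E_t(\sigma\|\rho)}t+\frac{E_t(\rho\|\sigma)}{t^2}\Big)dt\le1+\int_0^\infty E_{e^u}(\sigma\|\rho)\,du.$$

We will use the following consequence of (F3) twice. For $W>0$ on $m$ systems, an offset $0\le a<m$ and $n\ge m$, define on $n$ systems

$$W_{n,a}=\mathbb 1^{\otimes a}\otimes W^{\otimes l}\otimes\mathbb 1,\qquad l=\lfloor(n-a)/m\rfloor.$$

Set $W_{n,a}=\mathbb 1$ for $n<m$, and write $\{X\ge t\}$ for a spectral projector. If $\phi$ is ergodic and $\operatorname{tr}\phi_m\log W>my$, then each $m$-component $\psi$ has an offset $a$ such that

$$\operatorname{tr}\psi_n\{W_{n,a}\ge e^{ny}\}\to1.\tag{S1}$$

Indeed, the expectations of $\log W$ in $\psi$ at the $m$ offsets average to $\operatorname{tr}\phi_m\log W$. One of them therefore exceeds $my$, and Chebyshev's inequality applies at that offset.

Let $\mathcal P_n=\{P_n:P\in\mathcal P\}$, a compact convex set. By (A2) and repeated use of (A3), there are $\lambda\in(0,1)$ and $\xi_n^0\in\mathcal P_n$ with $\xi_n^0\ge\lambda^n\mathbb 1$. For stationary $\phi$ put

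$$b_n(\phi)=\inf_{\omega\in\mathcal P_n}\big(-\operatorname{tr}\phi_n\log\omega\big)\in[0,\,n\log(1/\lambda)].$$

Mixing in a small multiple of $\xi_n^0$ shows that full-rank $\omega$ suffice. So $b_n$ is an infimum of continuous functions of $\phi$, and is measurable.

Condition (A3) and operator monotonicity of the logarithm give $b_{n+m}\le b_n+b_m+\log c$. By Fekete's lemma, $b(\phi)=\lim b_n(\phi)/n$ exists. Thus $\mathcal D=b-s$ is well defined, bounded and measurable.

### B. One reference sequence for all ergodic sources

**Lemma 8.** *There are $\xi_n^*\in\mathcal P_n$ such that, for every ergodic $\phi$ and every $y>\mathcal D(\phi)$,*

$$E_{e^{ny}}(\phi_n\|\xi_n^*)\to0.$$

**Proof.** For each $m$, fix a countable dense set of full-rank states $\omega\in\mathcal P_m$. For $0\le a<m\le n$ and $l=\lfloor(n-a)/m\rfloor$, condition (A3) bounds

$$\xi_a^0\otimes\omega^{\otimes l}\otimes\xi_{n-a-lm}^0$$

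by $c^{l+1}$ times a member of $\mathcal P_n$. For $n<m$ use the member $\xi_n^0$. Let $\xi_n^*$ be a mixture of these members over all triples $(m,\omega,a)$, with positive weights that do not depend on $n$. Then, with $W=\omega/c$,

$$\xi_n^*\ge\kappa\,W_{n,a}\qquad(n\ge m),\tag{S2}$$

where $\kappa>0$ depends only on the triple.

Fix $\phi$ and $\eta>0$ with $\mathcal D(\phi)+2\eta<y$. Choose $m$ and a listed $\omega$ such that $W=\omega/c$ satisfies $\operatorname{tr}\phi_m\log W>-m(b(\phi)+\eta)$.

Let $\psi$ be an $m$-component of $\phi$. By (S1), there is an offset $a$ for which

$$A_n=\{W_{n,a}\ge e^{-n(b(\phi)+\eta)}\}$$

satisfies $\operatorname{tr}\psi_nA_n\to1$. Take $B_n$ from (F2). Since $\psi_n\le m\phi_n$, we also have $\operatorname{tr}\psi_nB_n\to1$. Two applications of the gentle measurement inequality $\|\psi_n-A\psi_nA\|_1\le2\sqrt{1-\operatorname{tr}\psi_nA}$, valid for any projector $A$, give

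$$\|\psi_n-A_nB_n\psi_nB_nA_n\|_1\to0.$$

On the other hand,

$$A_nB_n\psi_nB_nA_n\le m\,e^{-n(s(\phi)-\eta)}A_n\le m\,e^{n(\mathcal D(\phi)+2\eta)}W_{n,a}.$$

By (S2), this is at most $e^{ny}\xi_n^*$ for large $n$. Hence $E_{e^{ny}}(\psi_n\|\xi_n^*)\to0$. Since $E_t$ is convex in its first argument, averaging over the $m$ components proves the lemma. ∎

### C. Proof of Theorem 4

*Lower bound.* Let $\Pi_k$ be tests of level at most $e^{-kr}$. If $\phi$ is ergodic and $\mathcal D(\phi)<y<r$, Lemma 8 gives

$$\operatorname{tr}\phi_k\Pi_k\le E_{e^{ky}}(\phi_k\|\xi_k^*)+e^{k(y-r)}\to0.$$

Fatou's lemma then yields $\liminf\operatorname{tr}Q_k(\mathbb 1-\Pi_k)\ge\mu\{\mathcal D<r\}$.

*Upper bound.* The minimax theorem for bilinear functions on compact convex sets gives

$$g_k:=\min_{\xi\in\mathcal P_k}E_{e^{kr}}(Q_k\|\xi)=\max_\Pi\big[\operatorname{tr}Q_k\Pi-e^{kr}\operatorname{lev}(\Pi)\big].$$

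Since $g_k\ge0$, a maximizing test has level at most $e^{-kr}$. It accepts $Q_k$ with probability at least $g_k$. So $\epsilon_k(e^{-kr})\le1-g_k$, and it suffices to prove $\liminf g_k\ge\mu\{\mathcal D>r\}$.

Suppose instead that $g_k\le g<\mu\{\mathcal D>r\}$ along a subsequence, with minimizers $\xi_k'$. We follow the idea of Hayashi and Yamasaki [12] of mixing three reference states, and put

$$\xi_k=\tfrac13(\xi_k^0+\xi_k'+\xi_k^*)\in\mathcal P_k.$$

By (F4),

$$\frac1kD(Q_k\|\xi_k)\le\frac{1+\log3}k+\int_0^\infty f_k(y)\,dy,\qquad f_k(y)=E_{3e^{ky}}(Q_k\|\xi_k)\le1.$$

Each of the three states is at most $3\xi_k$, and each gives a bound on $f_k$:

- From $\xi_k^0$, we get $f_k(y)=0$ for $y\ge\log(1/\lambda)$.
- From $\xi_k'$, we get $f_k(y)\le g$ for $y\ge r$.
- From $\xi_k^*$ and convexity, we get $f_k(y)\le\int E_{e^{ky}}(\phi_k\|\xi_k^*)\,d\mu$. By Lemma 8, $\limsup f_k(y)\le\mu\{\mathcal D\ge y\}$.

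Along the subsequence, the reverse Fatou lemma gives

$$\limsup\frac1kD(Q_k\|\xi_k)\le\int_0^r\mu\{\mathcal D\ge y\}\,dy+\int_r^\infty\min\big(g,\mu\{\mathcal D\ge y\}\big)\,dy<\int\mathcal D\,d\mu.$$

The last inequality is strict because $\mu\{\mathcal D\ge y\}>g$ for all $y$ slightly above $r$.

However, $Q_k=\int\phi_k\,d\mu$, so by bounded convergence and (F1),

$$\frac1kD(Q_k\|\xi_k)\ge\int\frac{b_k(\phi)}k\,d\mu-\frac{S(Q_k)}k\longrightarrow\int\mathcal D\,d\mu.$$

This contradiction proves the theorem. ∎

### D. Unknown post-change source

Fixed-sample tests with two composite hypotheses are studied in [21]. The tests needed here can be built directly.

Keep $h=\log\gamma$, $L=\lceil h^2\rceil$ and $\alpha=1/(2\gamma L^3)$. Given at most $N$ tests $\Lambda_i$ on $k$ systems, each of level at most $\alpha'=\alpha/(LN)$, merge them into

$$\Pi_k=\mathbb 1-\Big(\mathbb 1+L\sum_i\Lambda_i\Big)^{-1}.$$

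Then $\Pi_k\le L\sum_i\Lambda_i$, so its level is at most $\alpha$. By (8),

$$\mathbb 1-\Pi_k\le\mathbb 1-\Lambda_i+\mathbb 1/L\qquad\text{for every }i.\tag{S3}$$

If $\log N=o(h)$, then $\alpha'=e^{-h(1+o(1))}$, so merging does not change the exponent. It remains to choose the $\Lambda_i$ so that (9) holds.

*Finitely correlated and Gibbs sources.* Fix $J$ and $k\le L$. Consider the $k$-system marginals of finitely correlated sources with memory dimension at most $J$. Consider also the finite-volume Gibbs states on $k$ systems whose interaction, including $\beta$, has range and norm at most $J$.

In trace norm, these states are $O_J(k)$-Lipschitz functions of $O_J(1)$ bounded parameters. For the first class this follows by replacing the generating channel one use at a time. For the second it follows because the Gibbs states of $H$ and $H'$ are within $2\|H-H'\|$ of each other. The states therefore have a $1/L$-net of size $L^{O_J(1)}$.

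Let $J\to\infty$ slowly enough with $\gamma$ that the size $N$ of the nets satisfies $\log N=o(h)$. Let the $\Lambda_i$ be optimal tests of level $\alpha'$ for the net points. The test of a nearest net point misses a given state with probability at most $2/L$ above the optimum for that state.

For a fixed finitely correlated $Q$ and large $\gamma$, (S3) now gives $\delta_k\le\epsilon_k(\alpha')+3/L$. Theorem 4 implies (9).

For a Gibbs source, $Q_k$ and the finite-volume state dominate each other up to a constant $K$ [10, Lemma 2.1]. Hence $\delta_k\le K^2\epsilon_k(\alpha')+3K/L$. A Gibbs source is the unique equilibrium state of its interaction and is therefore ergodic [10,18]. So $q(x)$ is either $0$ or $1$, and (9) again follows from Theorem 4.

*All stationary sources, under (3).* Enumerate the triples $(m,W,a)$ in which $0\le a<m$ and $W>0$ is an operator on $m$ systems with complex rational entries and $c\operatorname{lev}(W)\le1$. For the first $N=L$ triples, take

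$$\Lambda_i=\{W_{k,a}\ge1/\alpha'\}.$$

By (3) and closure under shifts, $\operatorname{lev}(W_{k,a})\le1$. So $\operatorname{lev}(\Lambda_i)\le\alpha'$.

Let $\phi$ be ergodic with $\mathcal D(\phi)>1/x$, and choose $1/x<y<r<\mathcal D(\phi)$. Theorem 4 supplies tests $\Lambda$ on $m$ systems, of level at most $e^{-mr}$, with $\operatorname{tr}\phi_m\Lambda\to1$ as $m\to\infty$. Put $W=(\mathbb 1+e^{mr}\Lambda)/(3c)$, so that $c\operatorname{lev}(W)\le2/3$. Scalar concavity of the logarithm gives, for large $m$,

$$\operatorname{tr}\phi_m\log W\ge mr\operatorname{tr}\phi_m\Lambda-\log(3c)>my.$$

Fix such an $m$ and replace $W$ by a close rational approximation. All its offsets appear among the first $L$ triples once $\gamma$ is large.

For $k=\lfloor xh\rfloor$ we eventually have $e^{ky}\ge1/\alpha'$. By (S1) and (S3), the miss probability of $\Pi_k$ tends to zero on every $m$-component of $\phi$, and hence on $\phi$. Integrating over the ergodic decomposition of any stationary $Q$ gives (9). This completes the proof of Theorem 1. ∎

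### E. Proof of Proposition 7

Here $\mathcal P=\{\rho^{\otimes\infty}\}$ and $c=1$. Lemma 6 does not use (A2), so $\rho$ need not have full rank. Fix $\tau\in(\bar\tau,\gamma)$ and apply the lemma with

$$z=\frac{1-1/\tau}{1-1/\gamma},\qquad\text{so that}\qquad\theta=\frac{z\tau}\gamma<1.$$

The restarted detector satisfies $\mathbb E_\rho[z^{T'}]\le\theta$ and $\mathbb E_\sigma[T']\le\tau$.

Run it on $n$ copies, preparing it afresh after each alarm, and let $K\in\{0,\dots,n\}$ count the alarms. The run lengths are independent and identically distributed. Under $\rho$, Markov's inequality gives

$$\Pr\nolimits_\rho(K=j)\le\Pr\nolimits_\rho(T'_1+\dots+T'_j\le n)\le z^{-n}\theta^j.$$

Under $\sigma$, Wald's identity applied to the first $K+1$ runs gives $\mathbb E_\sigma[K]\ge n/\tau-1$.

Now $K$ is the outcome of a measurement on $n$ copies, and its entropy is at most $\log(n+1)$. Data processing therefore yields

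$$nD(\sigma\|\rho)\ge-\log(n+1)+n\log z+\Big(\frac n\tau-1\Big)\log\frac1\theta.$$

Dividing by $n$ and letting $n\to\infty$,

$$D(\sigma\|\rho)\ge\Big(1-\frac1\tau\Big)\log z+\frac1\tau\log\frac\gamma\tau=d\big(1/\tau\,\big\|\,1/\gamma\big).$$

Letting $\tau\downarrow\bar\tau$ finishes the proof. ∎
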